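# Optimal Transformers for Gaussian Mixtures Do Not Cluster Completely

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can be trained to recover the mixing measure of a Gaussian mixture by minimizing a squared Wasserstein loss. The target has finitely many atoms, so one expects the ideal output to consist of tight clusters. We show that it does not. For the training distribution of Zimin et al. (2025), we determine the exact first-order asymptotics of the smallest achievable loss. Every estimator that attains it leaves order $\sqrt n$ of its $n$ tokens at a macroscopic distance from all cluster centers. Estimators with the correct number of atoms, including maximum likelihood, lose a constant factor. For given centers, the best of them loses at most $\sqrt2$, with equality exactly when a natural graph on the centers is a tree. In that case the stray tokens must form filaments with an explicit density along the minimum spanning tree. No fixed number $m$ of atoms closes the gap: the relative excess loss is at least of order $m^{-2}$, and this exponent cannot be improved in general.

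## 1. Introduction

Self-attention drives tokens into clusters (Geshkovski et al., 2023; 2025). Zimin et al. (2025) use this effect to learn Gaussian mixture models (GMMs). Their transformer reads a sample and returns $n$ tokens. It is trained to bring their empirical measure close to the mixing measure in squared Wasserstein distance, and a flow speed parameter controls how far the clustering proceeds. This raises a question about the objective itself: *would a perfectly trained model collapse its tokens into clusters?*

The statistical literature mostly concerns rates. Convergence rates for mixing measures are known in many regimes (Chen, 1995; Nguyen, 2013; Ho & Nguyen, 2016; Heinrich & Kahn, 2018; Wu & Yang, 2020), and at a fixed mixture the natural scale of $W_2^2$ is $n^{-1/2}$. Recent work obtains limit laws at this scale for fitted finite mixtures (Le et al., 2026) and for variational approximations (arXiv:2612.16309). These laws involve a transport program of the kind found by Sommerfeld & Munk (2018) for measures on a finite set. Such results describe particular procedures and do not identify the best constant.

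On the Bayesian side, the optimal estimator is a Wasserstein barycenter (Agueh & Carlier, 2011) of the posterior. Backhoff-Veraguas et al. (2022) introduced such estimators and proved their consistency. Nguyen & Mueller (2024) summarize mixture posteriors through a sliced analogue.

We compute the best constant and show that no estimator with a bounded number of atoms attains it. The cause is uncertainty about the weights. A mass of order $n^{-1/2}$ cannot be attributed to a cluster with confidence, and under a quadratic cost it is cheaper to leave this mass between the clusters than to guess.

For two known centers this is a one-dimensional computation with classical ingredients. Barycenters on the line average quantile functions. The resulting factor $\sqrt2$ is the ratio between the mean absolute error and the expected continuous ranked probability score of a calibrated Gaussian forecast (see Gneiting & Raftery, 2007). Our contribution is the theory for arbitrary unknown centers, where quantiles are unavailable and the answer depends on the geometry.

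## 2. Training objective

Fix $d\ge2$ and $K\ge2$. We use the data generator of Zimin et al. (2025, Appendix D.2). The number of components $k$ has an arbitrary law on $\{2,\dots,K\}$. Given $k$, the centers $\theta_1,\dots,\theta_k$ are independent $\mathcal N(0,I_d)$ vectors, and the weights $p$ are independently Dirichlet$(1,\dots,1)$. With $\nu=\sum_ip_i\delta_{\theta_i}$, we observe $n$ independent copies of

$$X=Z+\sigma\xi,\qquad Z\sim\nu,\quad \xi\sim\mathcal N(0,I_d).$$

Write $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$. The main text and the appendix of that paper use different conventions in two places, and our results cover all of them.

- The noise level is either a known constant or $\sigma^2=\operatorname{Var}(Z\mid\nu)/(d\cdot\mathrm{SNR})$ for a known constant SNR.
- The target $\nu^\star$ is either $\nu$ or its realized version $\tilde\nu=\frac1n\sum_j\delta_{Z_j}$.

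The smallest possible training loss is

$$\mathcal R_n=\inf_{\hat\nu}\ \mathbb E\,W_2^2(\hat\nu,\nu^\star),$$

where $\hat\nu$ ranges over all measurable maps from samples to probability measures. Let $\mathcal R_{n,m}$ be the same infimum over outputs with at most $m$ atoms. Let $\mathcal R_n^{\rm cl}$ be the infimum over *clustered* estimators, which are told $k$ and return at most $k$ atoms. Maximum likelihood with the correct $k$ is clustered, and so is any transformer followed by K-means with the correct $k$.

The posterior covariance of the target weights is asymptotically $\Sigma/n$, with $\Sigma$ as follows. Let $\mathcal I$ be the Fisher information for $\vartheta=(p,\theta)$, and let $\tau(x;\vartheta)\in\mathbb R^k$ be the conditional law of the label given $X=x$. For the target $\nu$, the matrix $\Sigma$ is the weight block of $\mathcal I^{-1}$. For the target $\tilde\nu$,

$$\Sigma=\Gamma+T\mathcal I^{-1}T^\top,\qquad \Gamma=\mathbb E_\vartheta[\operatorname{diag}\tau-\tau\tau^\top],\quad T=\mathbb E_\vartheta[\partial_\vartheta\tau].\tag{1}$$

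In both cases $\Sigma$ is nondegenerate on $H=\{h\in\mathbb R^k:\sum_ih_i=0\}$; see Appendix D.

## 3. The price of clustering

Fix $k\ge2$ distinct centers and a nondegenerate Gaussian vector $g\sim\mathcal N(0,\Sigma)$ in $H$. Put $D_{ij}=|\theta_i-\theta_j|^2$, and let $\rho$ be the shortest-path metric generated by these lengths. Define a graph $G$ by joining $i$ and $j$ when

$$\rho_{ij}<\rho_{il}+\rho_{lj}\quad\text{for all } l\ne i,j.$$

On edges of $G$ we have $\rho_{ij}=D_{ij}$, and $\rho$ is the path metric of $G$. This graph contains every Euclidean minimum spanning tree of the centers. For $k=3$, it is a tree exactly when the centers do not form an acute triangle.

To first order, correcting a small weight error $h\in H$ costs

$$N(h)=\max_{\phi\in\mathcal L}\langle\phi,h\rangle,\qquad \mathcal L=\{\phi\in H:\phi_i-\phi_j\le \rho_{ij}\text{ for all }i,j\}.$$

By linear programming duality, $N(h)$ is the least cost of a flow on $G$ with net inflow $h$. The constant for clustered estimators will be

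$$R_{\rm cl}=\mathbb E\,N(g).$$

For a bounded random vector $\psi$ in $H$, set

$$u_\psi(x)=\mathbb E\min_i\big(|x-\theta_i|^2-\psi_i\big).$$

Call $\psi$ *admissible* if $\mathbb E\psi=0$ and $u_\psi\ge0$ on $\mathbb R^d$. The constant for unrestricted estimators will be

$$R=\max\{\mathbb E\langle\psi,g\rangle:\ \psi=\psi(g)\text{ admissible}\}.\tag{2}$$

This is a first-order version of the dual barycenter problem of Agueh & Carlier (2011).

When $G$ is a tree, orient each edge as $e=(i,j)$ and let $S_e$ be the component of $i$ after $e$ is removed. Put $D_e=D_{ij}$, $f_e=\sum_{l\in S_e}g_l$ and $s_e^2=\mathbb Ef_e^2$.

**Theorem 3.1.** *For all distinct centers and every nondegenerate $\Sigma$,*

$$1<\frac{R_{\rm cl}}{R}\le\sqrt2 .$$

*Equality holds if and only if $G$ is a tree, and in that case $R=\pi^{-1/2}\sum_eD_es_e$.*

The proof is in Appendix A.

## 4. Results

Under the prior of Section 2, the quantities $G$, $R$ and $R_{\rm cl}$ are functions of the random measure $\nu$.

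**Theorem 4.1.** *We have $0<\mathbb ER<\mathbb ER_{\rm cl}<\infty$, and the following hold as $n\to\infty$.*

1. *$\sqrt n\,\mathcal R_n\to\mathbb ER$. The limit is unchanged if the output must be the empirical measure of $n$ tokens.*
2. *$\sqrt n\,\mathcal R_n^{\rm cl}\to\mathbb ER_{\rm cl}$.*
3. *There is $c>0$ such that, for every $m$,*
$$\liminf_n\sqrt n\,\mathcal R_{n,m}\ge\mathbb ER+c/m^2.$$
*If $K=2$ and $m\ge2$, the limit superior is at most $\big(1+\pi^2/(m-1)^2\big)\mathbb ER$.*

Thus no estimator that returns one atom per component is asymptotically optimal, even with knowledge of $k$. The next theorem describes the estimators that are.

**Theorem 4.2.** *Let $\hat\nu_n$ be any estimators with $\sqrt n\,\mathbb EW_2^2(\hat\nu_n,\nu^\star)\to\mathbb ER$.*

1. *There are $r,a,b>0$, depending only on $\nu$, such that with probability tending to one,*
$$a\le\sqrt n\;\hat\nu_n\{x:\min_i|x-\theta_i|>r\}\le b .$$
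2. *On the event that $G$ is a tree, $\sqrt n\,\hat\nu_n$ converges vaguely on $\mathbb R^d\setminus\{\theta_1,\dots,\theta_k\}$, in probability, to the measure $\gamma$ defined by*
$$\int\varphi\,d\gamma=\sum_{e=(i,j)}s_e\int_{\mathbb R}\varphi\big(\theta_j+\Phi(t)(\theta_i-\theta_j)\big)\,dt,\tag{3}$$
*where $\Phi$ is the standard normal distribution function.*

The proofs are in Appendices B–D. In terms of tokens, (3) says that the part of edge $e$ between relative positions $0<q<q'<1$ carries asymptotically

$$\sqrt n\,s_e\big(\Phi^{-1}(q')-\Phi^{-1}(q)\big)$$

tokens. The filaments hold a vanishing fraction of the mass, but they reduce the loss by about 29%.

The experiments of Zimin et al. are consistent with the scale in Theorem 4.1. Table 1 rescales their reported losses, which we read as squared distances, as in their objective.

| | $n=100$ | $n=500$ | $n=1000$ | $n=2000$ |
|---|---|---|---|---|
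| High SNR | 0.076 | 0.056 | 0.057 | 0.063 |
| Moderate SNR | 0.35 | 0.31 | 0.30 | 0.31 |
| Low SNR | 1.25 | 1.24 | 1.25 | 1.35 |

*Table 1. Transformer losses from Table 10 of Zimin et al. (2025), multiplied by $\sqrt n$.*

Their Tables 2 and 8 also show that applying K-means to the transformer output increases the loss, from 0.0380 to 0.0674 at low SNR. By Theorem 4.1, some increase is asymptotically unavoidable for an optimal model. The reported increases exceed $\sqrt2$, so this effect can explain only part of them.

## 5. Conclusion

The Wasserstein objective rewards incomplete clustering. A flow that merges all tokens into a bounded number of points cannot reach the optimal constant, however accurately it locates the centers. Our results concern the objective, and we make no claim that a given architecture or optimizer attains its minimum. When $G$ has a cycle, we have no closed form for (2) and no description of the limiting measure. Both remain open already for an equilateral triangle.

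## References

Agueh, M. and Carlier, G. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43(2):904–924, 2011.

Backhoff-Veraguas, J., Fontbona, J., Rios, G., and Tobar, F. Bayesian learning with Wasserstein barycenters. *ESAIM Probab. Stat.*, 26:436–472, 2022.

Chen, J. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23(1):221–233, 1995.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 51(1):62–95, 2023.

Geshkovski, B., Letrouit, C., Polyanskiy, Y., and Rigollet, P. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.

Geshkovski, B., Letrouit, C., Polyanskiy, Y., and Rigollet, P. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62, 2025.

Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.*, 102(477):359–378, 2007.

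Heinrich, P. and Kahn, J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46(6A):2844–2870, 2018.

Ho, N. and Nguyen, X. On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron. J. Stat.*, 10(1):271–307, 2016.

Le, D., Pham, T., Rinaldo, A., and Ho, N. Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857, 2026.

Nguyen, H., Le, D., Rinaldo, A., and Ho, N. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

Nguyen, K. and Mueller, P. Summarizing Bayesian nonparametric mixture posterior: sliced optimal transport metrics for Gaussian mixtures. arXiv:2411.14674, 2024.

Nguyen, X. Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.*, 41(1):370–400, 2013.

Sommerfeld, M. and Munk, A. Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B*, 80(1):219–238, 2018.

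van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

*Weak limits and phase transitions in variational inference for mixture models.* arXiv:2612.16309, 2026.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48(4):1981–2007, 2020.

Zimin, A., Kutakh, A., Polyanskiy, Y., and Rigollet, P. Learning Gaussian mixture models via transformer measure flows. *Methods and Opportunities at Small Scale (MOSS), ICML*, 2025.

## A. Proof of Theorem 3.1

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. We also allow centered potentials $\psi$ with values in $\mathbb R^k$, since projecting onto $H$ changes neither $u_\psi$ nor $\langle\psi,g\rangle$.

### A.1. Duality

We have $u_\psi(x)=\min_I\big(\mathbb E|x-\theta_I|^2-\mathbb E\psi_I\big)$, where $I$ ranges over random indices. Minimizing over $x$ shows that a centered $\psi$ is admissible if and only if

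$$\mathbb E\psi_I\le\operatorname{Var}\theta_I\quad\text{for every random index }I.\tag{4}$$

Let $\psi$ be admissible, $i\neq j$ and $\kappa\ge0$. Take $I=i$ on the event $\{\psi_i-\psi_j\ge D_{ij}-\kappa\}$ and $I=j$ elsewhere. If this event has probability $q$, then (4) gives $q(D_{ij}-\kappa)\le q(1-q)D_{ij}$. Hence

$$\mathbb P(\psi_i-\psi_j\ge D_{ij}-\kappa)\le\kappa/D_{ij}.\tag{5}$$

The inequalities $\phi_i-\phi_j\le D_{ij}$ also define $\mathcal L$, so $\psi$ lies in the interior of $\mathcal L$ almost surely.

Work on the probability space generated by $g$. A *plan* for an integrable $H$-valued variable $y$ is a finite decomposition

$$y=b+\sum_la_l(\mathbf e_{I_l}-\mathbb E\mathbf e_{I_l})+z,$$

where $b\in H$ and $a_l\ge0$ are deterministic, the $I_l$ are random indices, and $z$ is a random remainder. Its *cost* is $\sum_la_l\operatorname{Var}\theta_{I_l}+\mathbb EN(z)$.

**Lemma A.1.** *The maximum in (2) is attained, and it equals the infimum of the costs of plans for $g$.*

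*Proof.* Let $R'(y)$ be the infimal cost for $y$. Pairing a plan with an admissible $\psi$, and using (4) and $\psi\in\mathcal L$, gives $R\le R'(g)$.

The functional $R'$ is sublinear on $L^1$, and $0\le R'(y)\le\mathbb EN(y)$. By the Hahn–Banach theorem there is a bounded $\psi$ with $\mathbb E\langle\psi,y\rangle\le R'(y)$ for all $y$, with equality at $y=g$. Taking $y=\pm b$ gives $\mathbb E\psi=0$. Taking $y=\mathbf e_I-\mathbb E\mathbf e_I$ gives (4). ∎

### A.2. The two bounds and the tree case

An optimal $\psi$ lies in the interior of $\mathcal L$, so $\langle\psi,g\rangle<N(g)$ almost surely. Thus $R<R_{\rm cl}$.

Let $g'$ be an independent copy of $g$, and put

$$\phi=\nabla N(g-g'),\qquad\psi^0=\mathbb E[\phi\mid g].$$

The gradient exists almost everywhere, belongs to $\mathcal L$, and is odd. Hence $\psi^0$ is centered, and

$$\mathbb E\langle\psi^0,g\rangle=\tfrac12\mathbb EN(g-g')=R_{\rm cl}/\sqrt2 .$$

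For any index $I$ jointly distributed with $g$, let $(g',I')$ be an independent copy of $(g,I)$. By symmetry,

$$\Delta(I):=\tfrac12\mathbb E\rho_{II'}-\mathbb E\psi^0_I=\tfrac12\mathbb E\big[\rho_{II'}-\phi_I+\phi_{I'}\big]\ge0,\tag{6}$$

and the last integrand is nonnegative. Since $\frac12\mathbb E\rho_{II'}\le\frac12\mathbb ED_{II'}=\operatorname{Var}\theta_I$, the potential $\psi^0$ is admissible. Therefore $R\ge R_{\rm cl}/\sqrt2$.

Suppose $G$ is a tree. Then $g=\sum_{e=(i,j)}f_e(\mathbf e_i-\mathbf e_j)$ and $N(g)=\sum_eD_e|f_e|$, so $R_{\rm cl}=\sqrt{2/\pi}\sum_eD_es_e$. As $\delta\to0$ and $M\delta\to\infty$,

$$-M\delta+\delta\sum_{|l|\le M}\mathbf 1\{f_e>l\delta\}\longrightarrow f_e\quad\text{in }L^1 .$$

This gives plans with masses $\delta$ and indices $I_{e,l}$, where $I_{e,l}=i$ if $f_e>l\delta$ and $I_{e,l}=j$ otherwise. Their costs tend to

$$\sum_eD_e\int_{\mathbb R}\Phi(t/s_e)\Phi(-t/s_e)\,dt=\pi^{-1/2}\sum_eD_es_e=R_{\rm cl}/\sqrt2 .\tag{7}$$

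By Lemma A.1, equality holds for trees.

### A.3. Cycles force strict inequality

The objects $G,\mathcal L,N,\psi^0$ and identity (6) make sense for any finite metric $\rho$.

The unit ball of $N$ is the convex hull of the vectors $(\mathbf e_i-\mathbf e_j)/\rho_{ij}$. We use the standard fact that such a vector is extreme exactly when $ij$ is an edge of $G$. Indeed, writing it as a convex combination of the others amounts to giving a unit flow of cost $\rho_{ij}$ that avoids the direct arc. Such a flow exists exactly when some geodesic has an intermediate vertex.

A *bridge* is an edge that lies on no cycle.

**Lemma A.2.** *Let $\rho$ be a metric on at least two points whose graph has no bridge, and let $g$ be a nondegenerate centered Gaussian vector in $H$. There is a bounded centered $\psi(g)$ such that $\mathbb E\psi_I\le\frac12\mathbb E\rho_{II'}$ for all $I$, and $\mathbb E\langle\psi,g\rangle>\mathbb EN(g)/\sqrt2$.*

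*Proof.* Let $\Delta(q)$ be the minimum of $\Delta(I)$ over indices with law $q$. It is continuous in $q$, because the law can be changed slightly by modifying $I$ on an event of small probability.

*Step 1: $\Delta(q)>0$ unless $q$ is a point mass.* The map $\psi^0$ is the gradient of the smooth function $h\mapsto\mathbb EN(h-g')$. The Hessian of this function is positive definite, since for $v\ne0$ the distribution $\partial_v^2N$ is a nonzero positive measure. Thus $\psi^0$ is a diffeomorphism of $H$ onto a connected open subset $O$ of $\mathcal L$.

By Kantorovich duality, a minimizing index has the form

$$I=\arg\max_{i\in\operatorname{supp}q}\big(\psi^0_i(g)+a_i\big)$$

for some constants $a_i$. Triple ties lie in finitely many affine subspaces of codimension two, and removing these does not disconnect $O$. Since $I$ is not constant, there is a point $h_0$ at which exactly two indices $i,j$ attain the maximum. Near $h_0$, a smooth hypersurface separates $\{I=i\}$ from $\{I=j\}$. Let $w$ be its normal at $h_0$, pointing into $\{I=i\}$, and put $v=\mathbf e_i-\mathbf e_j$.

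Suppose $\Delta(I)=0$. By (6), $\partial_vN(h-h')=\rho_{ij}$ for almost every $h\in\{I=i\}$ and $h'\in\{I=j\}$. If $\langle w,y\rangle>0$, then $h_0+ty$ and $h_0-ty$ lie in the interiors of these two sets for small $t>0$. By homogeneity, $\partial_vN=\rho_{ij}$ almost everywhere on the half-space $\{\langle w,\cdot\rangle>0\}$. By oddness, $\partial_vN=-\rho_{ij}$ on the opposite half-space.

Since $N$ is nonnegative and convex, this forces $\langle w,v\rangle>0$ and

$$N(h+tv)=N(h)+|t|\rho_{ij}\qquad(h\perp w,\ t\in\mathbb R).$$

Hence $\pm v/\rho_{ij}$ are extreme points of the unit ball, and all other extreme points lie in $w^\perp$. So $ij$ is an edge whose vector is outside the span of the other edge vectors. It is therefore a bridge, a contradiction.

*Step 2: perturbation.* Put $\chi=g\mathbf 1\{|g|\le1\}$. It is centered, and $\mathbb E\langle\chi,g\rangle>0$. It suffices to show that $\mathbb E\chi_I\le C\Delta(I)$ for all $I$, for then $\psi=\psi^0+\chi/C$ has the required properties.

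Since $O$ is open in $\mathcal L$,

$$\kappa=\min\{\rho_{ij}-\psi_i^0(h)+\psi_j^0(h):|h|\le1,\ i\ne j\}>0 .$$

Let $\epsilon=\kappa/(4\max\rho)$. Suppose that $\mathbb P(I=j)\ge1-\epsilon$ for some $j$, and let $B=\{I\ne j,\ |g|\le1\}$. Restricting (6) to $B\cap\{I'=j\}$ gives

$$\Delta(I)\ge\tfrac12\mathbb P(B)(\kappa-2\epsilon\max\rho)=\tfrac\kappa4\mathbb P(B),$$

while $\mathbb E\chi_I=\mathbb E(\chi_I-\chi_j)\le2\mathbb P(B)$. For all remaining $I$, Step 1 and compactness bound $\Delta(I)$ away from zero, while $\mathbb E\chi_I\le1$. ∎

Now suppose $G$ has a cycle, and contract all its bridges. The cycles are unchanged, so the resulting graph $\bar G$ has no bridge. Each edge remains shorter than the rest of any cycle through it, so $\bar G$ is the graph associated with its own path metric $\bar\rho$.

Let $\bar a$ be the class of the vertex $a$, and let $\bar g$ be the sum of $g$ over each class. The flow $f_e$ through a bridge $e$ is determined by $g$. Consequently

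$$N(g)=\bar N(\bar g)+\sum_{\text{bridges}}D_e|f_e|,\qquad \rho_{ab}=\bar\rho_{\bar a\bar b}+\sum_{\text{bridges}}D_e\mathbf 1\{e\text{ separates }a,b\}.$$

Apply Lemma A.2 to $(\bar\rho,\bar g)$, and use $\psi^0$ for the two-point space defined by each bridge. Pull these potentials back to $\{1,\dots,k\}$ and add them. The sum $\psi$ satisfies $\mathbb E\psi_I\le\frac12\mathbb E\rho_{II'}\le\operatorname{Var}\theta_I$, and $\mathbb E\langle\psi,g\rangle>R_{\rm cl}/\sqrt2$. This completes the proof of Theorem 3.1. ∎

## B. Barycenters of concentrated random measures

Keep $\theta$ and $\Sigma$ fixed. Call a sequence of random measures $\nu_n$ *regular* if there are deterministic probability vectors $p_n\to p$ with $\min_ip_i>0$, random probability vectors $w_n$, and couplings with $g$ such that

$$\epsilon_n:=\mathbb E\big|\sqrt n(w_n-p_n)-g\big|\to0,\qquad\sqrt n\,\mathbb EW_2^2\Big(\nu_n,\sum_iw_{n,i}\delta_{\theta_i}\Big)\to0 .\tag{8}$$

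Here $n$ may run through a subsequence. For a deterministic probability measure $\lambda$, put $F_n(\lambda)=\sqrt n\,\mathbb EW_2^2(\lambda,\nu_n)$.

**Proposition B.1.** *For a regular sequence, the following hold.*

*(a) The infimum of $F_n$ tends to $R$, and so does its infimum over empirical measures of $n$ tokens.*

*(b) Its infimum over measures with at most $k$ atoms tends to $R_{\rm cl}$.*

*(c) Its infimum over measures with at most $m$ atoms has limit inferior at least $R+c/m^2$, where $c>0$ can be chosen locally uniformly in $(\theta,\Sigma)$. If $G$ is a tree and $m\ge1+(k-1)\ell$ for an integer $\ell\ge1$, the limit superior is at most $(1+\pi^2/\ell^2)R$.*

*(d) If $F_n(\lambda_n)\to R$, then $\lambda_n$ satisfies the deterministic versions of both conclusions of Theorem 4.2.*

By Minkowski's inequality, replacing $\nu_n$ by $\sum_iw_{n,i}\delta_{\theta_i}$ changes $\sqrt{F_n}$ by $o(1)$, uniformly in $\lambda$. We make this replacement throughout.

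### B.1. Proof of (a) and (b)

Let $\psi$ be bounded and centered. Integrate the inequality

$$|x-\theta_i|^2\ge\min_l\big(|x-\theta_l|^2-\psi_l\big)+\psi_i$$

against a coupling of $\lambda$ and $\nu_n$, and take expectations. This gives

$$F_n(\lambda)\ge\mathbb E\langle\psi,g\rangle+\sqrt n\int u_\psi\,d\lambda-\|\psi\|_\infty\epsilon_n .\tag{9}$$

An optimal admissible $\psi$ yields the lower bound in (a).

Conversely, take a plan for $g$. Put $x_l=\mathbb E\theta_{I_l}$ and

$$\lambda_n=\sum_iv_{n,i}\delta_{\theta_i}+n^{-1/2}\sum_la_l\delta_{x_l},\qquad v_n=p_n+n^{-1/2}\Big(b-\sum_la_l\mathbb E\mathbf e_{I_l}\Big).$$

This is a probability measure for large $n$. Moreover,

$$w_n=v_n+n^{-1/2}\Big(\sum_la_l\mathbf e_{I_l}+z_n\Big),\qquad\mathbb E|z_n-z|=\epsilon_n .$$

Send the mass at $x_l$ to $\theta_{I_l}$. Realize the remaining change $n^{-1/2}z_n$ by an optimal flow on $G$, taking the mass for each arc from the atom at its tail. This is possible when $|z_n|\le c\sqrt n$, since $v_n\to p$. On the complementary event the transport cost is bounded, and uniform integrability gives $\sqrt n\,\mathbb P(|z_n|>c\sqrt n)\to0$. Hence $\limsup F_n(\lambda_n)$ is at most the cost of the plan.

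Rounding the finitely many weights of $\lambda_n$ to multiples of $1/n$ moves it by $O(1/n)$ in $W_2^2$. Lemma A.1 now proves (a).

The plan $z=g$ gives the upper bound in (b). For the lower bound, let $\lambda_n$ have at most $k$ atoms, with $F_n(\lambda_n)$ bounded. Then $\lambda_n\to\sum_ip_i\delta_{\theta_i}$, so all its atoms approach the centers.

Fix $\eta\in(0,1)$ and take $\psi=(1-\eta)\nabla N(g)$. There is $r>0$ such that, for $|x-\theta_j|\le r$, the minimum defining $u_\psi(x)$ is always attained at $j$. Thus $u_\psi(x)=|x-\theta_j|^2\ge0$ there. Elsewhere $u_\psi\ge-C$. By (9), every $\lambda$ satisfies

$$F_n(\lambda)\ge(1-\eta)R_{\rm cl}-C\sqrt n\,\lambda\{x:\min_i|x-\theta_i|>r\}-o(1).\tag{10}$$

Apply this to $\lambda_n$ and let $\eta\to0$. ∎

### B.2. Proof of (c)

Constants below depend only on $(\theta,\Sigma)$, locally uniformly. By (9), it suffices to construct, for each set $S$ of at most $m$ points, a centered and uniformly bounded $\tilde\psi$ such that

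$$u_{\tilde\psi}\ge0\text{ on }S,\qquad\mathbb E\langle\tilde\psi,g\rangle\ge R+c/m^2 .$$

Let $\psi$ be optimal in (2). By (5), there is $\kappa>0$ such that the event

$$A=\{\psi_i-\psi_j\le D_{ij}-\kappa\text{ for all }i\ne j\}$$

has probability at least $1/2$. Let $I_x$ be the smallest minimizer of $|x-\theta_i|^2-\psi_i$.

*A perturbation that gains at first order.* The family $(I_x)_{x\in S}$ is determined by the position of $\psi$ relative to at most $m\binom k2$ hyperplanes in $H$. It therefore takes at most $Cm^{k-1}$ values. Let $\mathcal F$ be the $\sigma$-field generated by this family and $A$, and put $y=g-\mathbb E[g\mid\mathcal F]$.

Since $g$ has a bounded density in dimension $k-1$, a union bound gives $\mathbb P(|y|\le c_1/m)\le1/4$ for a small constant $c_1$. For $0<t\le\kappa/8$, define

$$\chi=t\,\mathbf 1_A\Big(\frac y{|y|}-\mathbb E\Big[\frac y{|y|}\,\Big|\,\mathcal F\Big]\Big).$$

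Then $|\chi|\le2t$, $\mathbb E[\chi\mid\mathcal F]=0$, and

$$\mathbb E\langle\chi,g\rangle=t\,\mathbb E\big[|y|\mathbf 1_A\big]\ge\frac{c_1t}{4m}.\tag{11}$$

*The constraints on $S$ are violated only at second order.* Fix $x\in S$. Write $I=I_x$, and let $J$ be the corresponding minimizer for $\psi+\chi$. Since $I$ is $\mathcal F$-measurable, $\mathbb E\chi_I=0$. Therefore

$$u_{\psi+\chi}(x)\ge u_\psi(x)-\mathbb E(\chi_J-\chi_I)\ge u_\psi(x)-4t\,\mathbb P(I\ne J).\tag{12}$$

For $i\ne j$, let $B=\{I=i,J=j\}$, $\beta=\mathbb P(B)$ and $h=\frac\beta2(\theta_i-\theta_j)$. On $B$, the unperturbed value at index $j$ exceeds the minimum by at most $4t$. Bound $u_\psi(x+h)$ using the index $I$. Bound $u_\psi(x-h)$ using $j$ on $B$ and $I$ elsewhere. Admissibility of $\psi$ gives

$$0\le u_\psi(x+h)+u_\psi(x-h)\le2u_\psi(x)+4t\beta-\tfrac12\beta^2D_{ij}.$$

Hence $\mathbb P(I\ne J)\le C\big(t+\sqrt{u_\psi(x)}\big)$. Inserting this in (12) and completing the square yields $u_{\psi+\chi}(x)\ge-C_1t^2$.

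There is also a fixed $r>0$ such that $|x-\theta_j|\le r$ implies $I=J=j$ on $A$. Off $A$ we have $\chi=0$, so $I=J$ there as well. For such $x$, (12) gives $u_{\psi+\chi}(x)\ge0$.

*Restoring the constraints.* Put $\eta=C_1t^2/r^2$ and $\tilde\psi=(1-\eta)(\psi+\chi)$, with $t$ small enough that $\eta\le1/2$. Concavity of the minimum gives

$$u_{\tilde\psi}(x)\ge(1-\eta)u_{\psi+\chi}(x)+\eta\min_i|x-\theta_i|^2\ge0\qquad(x\in S).$$

By (11), $\mathbb E\langle\tilde\psi,g\rangle\ge R+c_1t/(8m)-Ct^2$. Choosing $t=c_2/m$ with $c_2$ small proves the lower bound.

*The upper bound for trees.* Use the plans leading to (7). Each point $x_l$ has the form $\theta_j+q(\theta_i-\theta_j)$ and costs $D_eq(1-q)$ per unit mass. Write $q=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$, and round $\alpha$ away from $\pi/4$ to a multiple of $\pi/(2\ell)$. This changes $q$ by at most $(\pi/\ell)\sqrt{q(1-q)}$.

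In the construction of Section B.1, replacing $x_l$ by $x_l'$ adds $|x_l-x_l'|^2$ to the cost per unit mass. The cost therefore grows by a factor of at most $1+\pi^2/\ell^2$. At most $1+(k-1)\ell$ distinct atoms remain. ∎

### B.3. Proof of (d)

Put $\gamma_n=\sqrt n\lambda_n$. Since all mass must be transported to the centers,

$$\int\min_i|x-\theta_i|^2\,d\gamma_n\le F_n(\lambda_n).\tag{13}$$

Choose $\eta$ with $(1-\eta)R_{\rm cl}>R$. Then (10) and (13) give the first conclusion.

Now let $G$ be a tree. By (13), every subsequence of $\gamma_n$ has a vague limit point $\gamma_\infty$ on the complement of the centers. We show that $\gamma_\infty=\gamma$.

*The support.* The variables $V_e=\Phi(-f_e/s_e)$ are uniform on $(0,1)$ and have a positive joint density. Put

$$\psi_l=\sum_eD_e(1-2V_e)\mathbf 1\{l\in S_e\}.$$

This potential is centered, and $\mathbb E\langle\psi,g\rangle=\pi^{-1/2}\sum_eD_es_e=R$. Let $I$ be the minimizer at $x$, and put $q_e=q_e(x)=\mathbb P(I\in S_e)$. Since $\operatorname{Var}\theta_I\ge\frac12\mathbb E\rho_{II'}=\sum_eD_eq_e(1-q_e)$,

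$$u_\psi(x)\ge|x-\mathbb E\theta_I|^2+\sum_eD_e\Big(q_e(1-q_e)-\mathbb E\big[(1-2V_e)\mathbf 1\{I\in S_e\}\big]\Big).\tag{14}$$

Each term of the sum is nonnegative, and it vanishes only if $\{I\in S_e\}=\{V_e<q_e\}$ almost surely. Thus $u_\psi\ge0$. By (9), $\int u_\psi\,d\gamma_n\to0$, so $\gamma_\infty$ is carried by $\{u_\psi=0\}$.

At a zero of $u_\psi$, at most one $q_e$ lies in $(0,1)$. Otherwise $I$ would fall with positive probability in each of the four intersections of the sides of two edges, but in a tree one of these intersections is empty. If the zero $x$ is not a center, it follows that exactly one edge $e=(i,j)$ has $q_e\in(0,1)$, that $I\in\{i,j\}$, and that

$$x=\theta_j+q_e(x)(\theta_i-\theta_j).\tag{15}$$

*The density.* Fix $e$ and $\zeta\in C_c^\infty(0,1)$. Define the centered potential

$$\psi^\eta_l=\psi_l+\eta D_e\zeta'(V_e)\mathbf 1\{l\in S_e\},$$

and define $q_e^\eta(x)$ from its minimizer as before. For small $|\eta|$, the function $v\mapsto1-2v+\eta\zeta'(v)$ has negative derivative. The argument for (14) then gives

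$$u_{\psi^\eta}(x)\ge-\eta D_e\,\zeta\big(q_e^\eta(x)\big).$$

Ties have probability zero, so $q_e^\eta(x)$ is jointly continuous in $(\eta,x)$. At a center, $q_e\in\{0,1\}$. Hence $\zeta(q_e^\eta)$ vanishes near the centers, uniformly for small $|\eta|$. Also, $u_{\psi^\eta}\ge0$ outside a fixed ball. We may therefore pass to the vague limit in (9), which yields

$$R\ge R+\eta D_e\Big(\mathbb E[\zeta'(V_e)f_e]-\int\zeta(q_e^\eta)\,d\gamma_\infty\Big).$$

Divide by $\eta$ and let $\eta\to0$ from both sides. We obtain

$$\int\zeta(q_e)\,d\gamma_\infty=-s_e\int_0^1\zeta'(v)\Phi^{-1}(v)\,dv=s_e\int_{\mathbb R}\zeta(\Phi(t))\,dt .$$

Together with (15), this identifies $\gamma_\infty$ with (3). ∎

## C. A moment comparison

The prior allows centers to be arbitrarily close, so averaging over it requires a bound whose dependence on their separation is integrable. The proof combines polynomial interpolation as in Wu & Yang (2020), projection to a line as in Doss et al. (2023), and grouping across scales as in Heinrich & Kahn (2018). See Nguyen et al. (2026) for other separation-dependent bounds.

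For a finite set $\Theta=\{\theta_i\}$, put

$$h(\Theta)=\max_i\prod_{j\ne i}|\theta_i-\theta_j|^{-(2-1/K)}.$$

Let $M(\lambda)$ be the vector of moments of $\lambda$ of degree at most $2K-1$.

**Lemma C.1.** *Let $\lambda,\lambda'$ be probability measures carried by sets $\Theta,\Theta'$ of at most $K$ points each, contained in the ball of radius $B\ge1$ about the origin. Zero weights are allowed. Then, for some $C=C(K,d)$,*

$$W_2^2(\lambda,\lambda')\le CB^C\big(h(\Theta)+h(\Theta')\big)\,|M(\lambda)-M(\lambda')| .$$

*Proof.* By scaling, assume that all points lie in the ball of radius $1/2$. By continuity, assume that $\Theta$ and $\Theta'$ are disjoint. With positive probability, projection on a random direction preserves all distances in $\Theta\cup\Theta'$ up to a factor $c(K,d)$. We may therefore assume $d=1$. Write $\epsilon=|M(\lambda)-M(\lambda')|$.

For $L=1,\frac12,\frac14,\dots$, partition $\Theta\cup\Theta'$ by cutting at all gaps longer than $L$. These partitions $\mathcal P_L$ are nested, their blocks have diameter at most $2KL$, and $\mathcal P_1$ has a single block. Matching mass within blocks, from fine to coarse scales, gives

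$$W_2^2(\lambda,\lambda')\le C\sum_LL^2\sum_{S\in\mathcal P_L}|\lambda(S)-\lambda'(S)| .\tag{16}$$

Fix $S\in\mathcal P_L$ and $z_0\in S$. Let $Q(x)=\prod_{z\notin S}(x-z)$, the product being over the other points of $\Theta\cup\Theta'$. On the convex hull of $S$, each factor satisfies $|x-z|\ge\max(L,c|z_0-z|)$. Hence the $a$-th derivative of $1/Q$ is bounded there by $CL^{-a}/|Q(z_0)|$.

Let $P$ be $Q$ times the Newton interpolant of $1/Q$ at the points of $S$. Then $P$ has degree at most $2K-1$ and equals $\mathbf 1_S$ on $\Theta\cup\Theta'$. By the mean value theorem for divided differences, its coefficients are bounded by

$$\frac{CL^{1-|S|}}{|Q(z_0)|}\le\frac{CL}{AA'},\qquad A=\prod_{z\in\Theta}\max(L,|z-z_0|),$$

with $A'$ defined likewise from $\Theta'$. Therefore

$$L^2|\lambda(S)-\lambda'(S)|\le C\epsilon L^3(A^{-2}+A'^{-2}).$$

Let $\theta_i$ be the point of $\Theta$ nearest to $z_0$. Then $|\theta_j-z_0|\ge|\theta_i-\theta_j|/2$, so

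$$A^2\ge cL^2\prod_{j\ne i}L^{1/K}|\theta_i-\theta_j|^{2-1/K}\ge cL^{3-1/K}/h(\Theta).$$

The same holds for $A'$. Each term of (16) is thus at most $C\epsilon L^{1/K}\big(h(\Theta)+h(\Theta')\big)$, and the sum over $L$ converges. ∎

## D. Proof of Theorems 4.1 and 4.2

Let $(k',\vartheta',\nu',\tilde\nu')$ be a draw from the posterior, conditionally independent of the truth given the sample. Let $\nu^{\star\prime}$ be its target. We show that the conditional law of $\nu^{\star\prime}$ satisfies (8) in probability.

### D.1. Uniform integrability

The vector $M(\nu)$ is a polynomial function of the moments of $X$. This also holds under the SNR convention, because there $\sigma^2=\operatorname{Var}(X\mid\nu)/(d(1+\mathrm{SNR}))$. Let $\hat M$ be the corresponding plug-in estimate.

The centers have moments of all orders. By the Marcinkiewicz–Zygmund inequality, applied conditionally on $\nu$, both $\sqrt n|\hat M-M(\nu)|$ and $\sqrt n|M(\tilde\nu)-M(\nu)|$ are bounded in every $L^q$. The same holds for the posterior draw, since its joint law with the sample is that of the truth.

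For Gaussian centers, $\mathbb Eh(\Theta)^q<\infty$ whenever $q(2-1/K)<d$. Indeed, given $\theta_i$, the factors in the $i$-th product are independent and have uniformly bounded $q$-th moments. Since $d\ge2$, some $q>1$ qualifies. Lemma C.1 and Hölder's inequality give, for some $\eta>0$,

$$\sup_n\mathbb EY_n^{1+\eta}<\infty,\qquad Y_n=\sqrt n\big(W_2^2(\nu,\nu^{\star\prime})+W_2^2(\tilde\nu,\nu^{\star\prime})\big).\tag{17}$$

### D.2. The posterior limit

Label the centers in increasing order of their first coordinate. By Lemma C.1, $M(\nu)$ determines $\nu$, so $(k,\vartheta)$ is almost surely a function of the infinite sample. Martingale convergence then shows that the posterior concentrates on $k'=k$ and on every neighborhood of $\vartheta$.

The model is smooth near $\vartheta$. The derivative of its characteristic function in a direction $(\dot p,\dot\theta)$ is

$$e^{-\sigma^2|\omega|^2/2}\sum_j\big(\dot p_j+\mathrm i\,p_j\langle\omega,\dot\theta_j\rangle-p_j\sigma\dot\sigma|\omega|^2\big)e^{\mathrm i\langle\omega,\theta_j\rangle}.$$

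This vanishes identically only if $(\dot p,\dot\theta)=0$, so $\mathcal I$ is nonsingular.

We use the Bernstein–von Mises theorem in the following form (van der Vaart, 1998, Section 10.2). Suppose a model on a compact parameter set is identifiable and continuous in total variation. Suppose it is differentiable in quadratic mean, with nonsingular information, at an interior true parameter where the prior density is continuous and positive. Then the posterior law of $\sqrt n(\vartheta'-\vartheta)$ is within $o_P(1)$ in total variation of $\mathcal N(\hat h_n,\mathcal I^{-1})$, for some $\hat h_n=O_P(1)$. We apply this on a small ball around $\vartheta$, which carries posterior mass $1-o(1)$.

It follows that there are vectors $p_n=p+O_P(n^{-1/2})$ such that, conditionally on the sample,

$$\sqrt n\,\big(\text{weights of }\nu^{\star\prime}-p_n\big)\Rightarrow\mathcal N(0,\Sigma)\quad\text{in probability.}\tag{18}$$

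For the target $\nu$ this is immediate. For the target $\tilde\nu$, the labels are independent given $\vartheta'$ and the sample, with laws $\tau(X_j;\vartheta')$. Put $\bar\tau_n(\cdot)=\frac1n\sum_j\tau(X_j;\cdot)$. The first two parameter derivatives of $\tau$ grow at most polynomially in $x$, locally uniformly in the parameter. Taylor's formula and the law of large numbers give

$$\sqrt n\big(\bar\tau_n(\vartheta')-\bar\tau_n(\vartheta)\big)=T\sqrt n(\vartheta'-\vartheta)+o_P(1).$$

By Lindeberg's theorem, conditionally on $\vartheta'$ and the sample, the label frequencies fluctuate around $\bar\tau_n(\vartheta')$ at scale $n^{-1/2}$ with limit law $\mathcal N(0,\Gamma)$. The matrix $\Gamma$ is nondegenerate on $H$ because all coordinates of $\tau$ are positive. This proves (18) with covariance (1) and $p_n=\bar\tau_n(\vartheta)+n^{-1/2}T\hat h_n$.

Let $B_n=\{k'=k,\ |\vartheta'-\vartheta|\le n^{-1/3}\}$, an event whose probability tends to one. Let $w_n$ be the weight vector of $\nu^{\star\prime}$ on $B_n$, and let $w_n=p$ elsewhere. Then

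$$\sqrt n\,W_2^2\Big(\nu^{\star\prime},\sum_iw_{n,i}\delta_{\theta_i}\Big)\le n^{-1/6}+Y_n\mathbf 1_{B_n^c},\qquad\sqrt n\,|w_n-p|\le C(\theta)(1+Y_n).$$

By (17), the first bound gives the second condition of (8) in probability. The second bound shows that the conditional $(1+\eta)$-th moments of $\sqrt n(w_n-p_n)$ are $O_P(1)$. This upgrades (18) to convergence in $W_1$, which is the first condition of (8).

Consequently, every subsequence has a further subsequence along which the posterior is almost surely regular.

### D.3. End of the proofs

Let $F_n$ be the functional of Appendix B for the posterior. Each rescaled optimal loss is the expectation of the infimum of $F_n$ over the relevant class of measures. For $\mathcal R_n^{\rm cl}$ we first condition on $k$, which is the special case of a prior with deterministic $k$. Measurable near-minimizers exist because each class is separable in $W_2$.

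The measure $\tilde\nu$ is an empirical measure of $n$ tokens with at most $k$ atoms. Hence the infima in parts 1 and 2 of Theorem 4.1, and in the upper bound of part 3, are at most $F_n(\tilde\nu)$. This is bounded by a conditional expectation of $Y_n$, so these infima are uniformly integrable by (17).

Proposition B.1(a) and (b) now give parts 1 and 2, with finite limits. Theorem 3.1 gives $0<\mathbb ER<\mathbb ER_{\rm cl}$. Proposition B.1(c) and Fatou's lemma give the lower bound in part 3. For $K=2$ the graph is always a tree, and the upper bound follows with $\ell=m-1$.

Finally, let $\hat\nu_n$ be as in Theorem 4.2. The nonnegative variable $F_n(\hat\nu_n)-\inf F_n$ has expectation tending to zero, so $F_n(\hat\nu_n)\to R$ in probability. Applying Proposition B.1(d) along almost surely convergent subsequences proves Theorem 4.2. ∎
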